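# Cooperative Online Learning: The Price of Trusting your Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative online learning, each loss is revealed to the agent who pays it and to that agent's neighbors in a network $G$. Agents are *oblivious* if they all run the same algorithm and cannot tell their own losses from those of their neighbors. Under adversarial activations, such agents are known to suffer linear regret on some networks. We ask for the smallest factor $\rho_d(G)$ within which they can match the loss of the best of $d$ experts. With two experts, this ratio lies between $(\kappa+1)/2$ and $(\kappa+2)/2$ on every network, where $\kappa$ is the size of the largest independent set inside a neighborhood. As $d\to\infty$, it converges to one plus the maximum degree of the network with twins merged, and Online Mirror Descent attains this value. Over any class of networks, the worst-case ratio is $\Theta(1)$, $\Theta(\log d)$, $\Theta(d)$, or infinite, and we characterize each case. The logarithmic rate requires a new kind of algorithm: on the same classes, every algorithm with sublinear single-agent regret has ratio at least $d-1$.

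## 1 Introduction

A sensor that overhears nearby sensors, or a server that receives copies of the traffic of nearby servers, can use the extra data without changing its learning algorithm. It simply appends everything to one training stream. Cesa-Bianchi, Cesari, and Monteleoni [4] formalized this design as the *oblivious network interface*. They proved that it gives optimal regret when the agents asked to predict are drawn at random. They also proved that, on a star, an adversary who chooses the active agents forces linear regret on every oblivious algorithm.

Linear regret does not tell us how badly the design fails. The network might lose twice as much as the best expert, or a million times as much. We therefore ask for the optimal *competitive ratio* $\rho_d(G)$: the smallest $c$ such that oblivious agents on $G$ can lose at most $c$ times the loss of the best of $d$ experts, up to a sublinear term.

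Two examples are instructive. On a clique, all agents see the same data and the ratio is $1$, however large the degree. On a star with $k$ leaves, one mistake of the best expert at the center can mislead every leaf, and the ratio is of order $k$. The difference is that adjacent agents warn each other: once one of them has paid for following a bad expert, the others have seen that expert fail.

In general, three quantities matter. Each is the largest size of a set of agents lying in a common closed neighborhood. For $\kappa$, the agents must be pairwise nonadjacent. For $\beta$, their own closed neighborhoods must be pairwise incomparable under inclusion. For $\nu$, these neighborhoods need only be distinct. We prove that for every network and every $d\ge2$,

$$
\begin{aligned}
\rho_d(G)&\ \ge\ \tfrac12\max\Big\{\kappa+1,\ \min(\beta,d-1),\ \min\big(\nu,\lfloor\log_2 d\rfloor\big)\Big\},\\
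\rho_d(G)&\ \le\ \min\Big\{1+\tfrac{(d-1)\kappa}{2},\ \ e\beta(2+\ln\beta)(1+\ln d),\ \ \nu\Big\}.
\end{aligned}\tag{1}
$$

These bounds determine $\rho_2(G)$ up to an additive $1/2$, and they are polynomially related for all $G$ and $d$. We also show that $\rho_d(G)\to\nu$ as $d\to\infty$. For each $\kappa\ge2$ and each $d$, the first upper bound is attained on some network up to an additive $1$.

It follows that the worst-case ratio over a class of networks can grow with $d$ in only four ways.

| Class of networks | Worst-case ratio |
|---|---|
| $\nu$ bounded | $\Theta(1)$ |
| $\beta$ bounded, $\nu$ unbounded | $\Theta(\log d)$ |
| $\kappa$ bounded, $\beta$ unbounded | $\Theta(d)$ |
| $\kappa$ unbounded | $\infty$ |

For example, consider sensors with unit radio range placed arbitrarily on a segment of length $s$. The worst-case ratio is $1$ for $s\le1$, is $\Theta(\log d)$ for $1<s\le2$, and is $\Theta(d)$ for $s>2$. For sensors in the plane we have $\kappa\le5$, so with two experts the ratio is at most $7/2$ at any density.

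The optimal ratio conflicts with ordinary regret minimization. Every algorithm with sublinear single-agent regret has ratio at least $\min(\nu,d-1)$. Thus, in the second row of the table, any oblivious algorithm that keeps the stochastic guarantee of [4] has a ratio exponentially larger than the best one.

The main technical contributions are an algorithm that races the experts backward through the history (Theorem 3), an exact reduction from adversarial to stationary environments (Theorem 4), and the analysis of nested neighborhoods behind the logarithmic bound (Theorem 5).

## 2 Related Works

The closest result is the lower bound of [4, Theorem 5], which in our language gives $\rho_2>1$ on stars with more than three vertices. We know of no previous study of the competitive ratio of oblivious agents.

Later work on the model either keeps activations stochastic or relaxes the interface. The papers [3, 6] treat partial feedback under stochastic activations. Achddou, Cesa-Bianchi, and Laforgue [1] handle adversarial activations by letting the active agent fetch information from its neighbors. In [13, 16], feedback propagates through the network with delays. Gatmiry and Schneider [12] study a learner who sees a prescribed subset of the losses at each step. They note that running Hedge on the visible losses can give linear regret, and they design algorithms that use the visibility pattern, which is known in advance. These results do not apply to oblivious agents under adversarial activations.

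Multiplicative guarantees also arise when the obstacle to low regret is computational [14]. Andrew et al. [2] exhibit a conflict between regret and competitive ratio caused by switching costs and a dynamic benchmark. In our setting both criteria use the best fixed expert.

We borrow several ideas. Lemma 1 adapts the greedy argument in [4, Lemma 2], and our lower bounds develop the symmetry trick of the star example in [4]. The multiscale step in Appendix A is a vector version of the local repetition lemma of Feige, Koren, and Tennenholtz [9]; see also Drucker [8]. Christodoulou, Koutsoupias, and Kovács [5] use inverse-power weights for truthful scheduling on $d$ machines, and their ratio $(d+1)/2$ has the form of our first upper bound. Ranking items by their $k$-th most recent event is the principle of LRU-K caching [15]. The parameter $\beta$ is a local, closed-neighborhood variant of the Dilworth number of Foldes and Hammer [10].

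## 3 Preliminaries and definitions

Let $G=(V,E)$ be an undirected graph on $N$ agents with independence number $\alpha$. The set $\mathcal N_v$ consists of $v$ and its neighbors. We write $\Delta_d$ for the probability simplex, $e_i$ for the unit vectors, and $\|\cdot\|$ for the $\ell_1$ norm. Inequalities between vectors are coordinatewise.

As in the adversarial setting of [4], one agent is active at a time. The environment fixes in advance the agents $v_1,\dots,v_T$ and the losses $\ell_1,\dots,\ell_T\in[0,1]^d$. At step $t$:

1. agent $v_t$ chooses $x_t\in\Delta_d$;
2. the network pays $\ell_t\cdot x_t$;
3. all agents in $\mathcal N_{v_t}$ receive $\ell_t$.

The steps seen by the active agent form the set $P_t=\{s<t: v_s\in\mathcal N_{v_t}\}$.

**Assumption 1** (Oblivious network interface [4])**.** There is a map $A_T$ from finite sequences of loss vectors to $\Delta_d$, common to all agents, such that $x_t=A_T\big((\ell_s)_{s\in P_t}\big)$. The input is in chronological order and carries neither sources nor time stamps.

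We allow $A_T$ to depend on $G$, $d$, and $T$, which only strengthens the lower bounds. Randomized algorithms are covered by taking their expected prediction.

Let $L_T=\sum_t\ell_t\cdot x_t$ and $L_T^*=\min_i\sum_t\ell_t(i)$. An algorithm is *$c$-competitive on $G$* if $L_T\le cL_T^*+o(T)$ uniformly over all environments, and $\rho_d(G)\ge1$ is the infimum of the achievable $c$. Duplicating an expert shows that $\rho_d\le\rho_{d+1}$. An algorithm is *no-regret* if it is $1$-competitive on the one-vertex graph. Sublinear regret under all stochastic activations implies this property, since the activation distribution may be a point mass.

Write $v\preceq v'$ if $\mathcal N_v\subseteq\mathcal N_{v'}$, and call $v,v'$ *twins* if $\mathcal N_v=\mathcal N_{v'}$. Chains and antichains refer to this preorder. We define $\kappa$, $\beta$, and $\nu$ as the maximum of $|I\cap\mathcal N_w|$ over all $w\in V$ and all sets $I$ that are, respectively, independent, antichains, and free of twins. Distinct comparable agents are adjacent, so $\kappa\le\beta\le\nu$. Note that $\nu-1$ is the maximum degree of the graph obtained by merging twins.

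For numbers $a_w\ge0$ and an independent set $I$,

$$
\sum_{v\in I}\sum_{w\in\mathcal N_v}a_w=\sum_{w\in V}a_w\,|I\cap\mathcal N_w|\le\kappa\sum_{w\in V}a_w. \tag{2}
$$

The same holds with $\beta$ for antichains and with $\nu$ for twin-free sets.

Dilworth's theorem [7] states that a finite partial order whose antichains have size at most $k$ can be partitioned into at most $k$ chains. Applied to twin classes, it shows that every subset of a neighborhood splits into at most $\beta$ chains.

## 4 Online Mirror Descent

We begin with Online Mirror Descent (OMD), the algorithm analyzed in [4]. The first bound holds for general convex losses, with $L_T=\sum_t\ell_t(x_t)$ and $L_T^*=\inf_x\sum_t\ell_t(x)$.

**Theorem 1.** *Suppose the losses are nonnegative and all agents run the same deterministic algorithm, whose single-agent regret is at most $R\ge0$ on every sequence of length at most $T$. Then $L_T\le\nu L_T^*+NR$.*

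*Proof.* Let $I$ contain one agent from each twin class, and let $x_t(v)$ be the prediction held by $v$ at step $t$. Twins receive the same sequence. Hence $x_t=x_t(v)$ for the twin $v\in I$ of $v_t$, and $v_t\in\mathcal N_v$. By nonnegativity and (2), for every decision $x$,

$$
L_T\le\sum_{v\in I}\ \sum_{t:\,v_t\in\mathcal N_v}\ell_t\big(x_t(v)\big)
\le\sum_{v\in I}\Big(R+\sum_{t:\,v_t\in\mathcal N_v}\ell_t(x)\Big)
\le NR+\nu\sum_{t}\ell_t(x).\qquad\square
$$

Since OMD has $R=O(\sqrt T)$, we get $\rho_d\le\nu$. To do better with few experts, we need a lemma expressing that adjacent agents warn each other.

**Lemma 1.** *Fix an expert $i$, a set $J$ of steps, and $h:V\to\mathbb R_+$. Suppose $\sum_{s\in J\cap P_t}\ell_s(i)\le h(v_t)$ for all $t\in J$. Then some independent set $I\subseteq\{v_t:t\in J\}$ satisfies*

$$\sum_{t\in J}\ell_t(i)\le\sum_{v\in I}\big(h(v)+1\big).$$

*Proof.* Take the latest remaining step $t\in J$, add $v_t$ to $I$, and delete all remaining steps $s$ with $v_s\in\mathcal N_{v_t}$. The deleted steps lie in $\{t\}\cup(J\cap P_t)$, so expert $i$ loses at most $h(v_t)+1$ on them. Repeat until no step remains. Each selected agent is outside the neighborhoods of those selected before it, so $I$ is independent. $\square$

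The entropic instance of OMD is Hedge [11]. After receiving $n$ vectors with sum $Y$, it predicts $x(i)\propto\exp\big(-\eta Y(i)/\sqrt{n+1}\big)$.

**Theorem 2.** *If all agents run Hedge with parameter $\eta>0$, then*

$$L_T\le\big(1+(d-1)\kappa\big)L_T^*+(d-1)\,\alpha\,\big(1+\sqrt T/\eta\big).$$

*Proof.* Let $u$ be a best expert and fix $i\ne u$. Let $Y_t=\sum_{s\in P_t}\ell_s$, and let $\xi$ be exponentially distributed with mean $\sqrt T/\eta$. Since $x_t(i)\le\min\{1,x_t(i)/x_t(u)\}$ and $n+1\le T$,

$$x_t(i)\le\mathbb P\big(Y_t(i)\le Y_t(u)+\xi\big).$$

For fixed $\xi$, Lemma 1 applies to $J=\{t:Y_t(i)\le Y_t(u)+\xi\}$ with $h(v)=\xi+\sum_{t:\,v_t\in\mathcal N_v}\ell_t(u)$. Together with (2), it gives $\sum_{t\in J}\ell_t(i)\le\kappa L_T^*+\alpha(1+\xi)$. Taking expectations bounds $\sum_t\ell_t(i)x_t(i)$. Finally, sum over $i\neq u$ and add $\sum_t\ell_t(u)x_t(u)\le L_T^*$. $\square$

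## 5 Few Experts

In this section we halve the leading term of Theorem 2. Each expert gets a random budget. The agent reads its history backward, charges each expert for its losses, and follows the expert whose budget lasts longest.

> **Algorithm 1: Backward Race**
>
> **Parameter:** $B>0$. **Input:** the received vectors $y_1,\dots,y_n$.
>
> 1. Draw $b_1,\dots,b_d$ independently and uniformly from $[0,B]$.
> 2. For each $i$, let $r_i$ be the largest $r\in\{0,\dots,n\}$ with $\sum_{j=n-r+1}^{n}y_j(i)\le b_i$.
> 3. Follow the expert with the largest $r_i$, breaking ties by index.

The prediction $x_t$ is the distribution of the winner. The algorithm uses no information about the network.

**Theorem 3.** *If all agents run Backward Race, then*

$$L_T\le L_T^*+(d-1)\Big(\frac B2+1\Big)\Big(\alpha+\frac{\kappa L_T^*}{B}\Big).$$

*In particular, $B=\sqrt T$ gives $L_T\le\big(1+\frac{(d-1)\kappa}2\big)L_T^*+3d\alpha\sqrt T$.*

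*Proof.* Only the distribution of each winner matters, so we may use the same budgets at all steps. Let $u$ be a best expert, fix $i\ne u$, and condition on $b_i=b$. Define

$$
J_0=\Big\{t:\sum_{j\in P_t}\ell_j(i)\le b\Big\},\qquad
J_s=\Big\{t: s\in P_t,\ \sum_{j\in P_t,\ j>s}\ell_j(i)\le b\Big\}\quad(1\le s\le T).
$$

Consider the race at a step $t\notin J_0$. The steps $s$ with $t\in J_s$ are exactly the last $r_i+1$ elements of $P_t$. If $i$ wins, then $r_u\le r_i$, so the loss of $u$ on these steps exceeds $b_u$. As $b_u$ is uniform and independent of $b_i$, for every $t$ we have

$$
\mathbb P(i\text{ wins at }t\mid b_i=b)\le\mathbb I\{t\in J_0\}+\frac1B\sum_{s=1}^T\ell_s(u)\,\mathbb I\{t\in J_s\}.
$$

All elements of $J_s$ are larger than $s$, so Lemma 1 applies to each of $J_0,\dots,J_T$ with $h\equiv b$. The resulting independent set has size at most $\alpha$ for $J_0$. For $s\ge1$ it lies in $\mathcal N_{v_s}$, so it has size at most $\kappa$. Therefore

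$$
\sum_t\ell_t(i)\,\mathbb P(i\text{ wins at }t\mid b_i=b)\le(b+1)\Big(\alpha+\frac{\kappa L_T^*}B\Big).
$$

Average over $b$, sum over $i\ne u$, and add at most $L_T^*$ for the steps won by $u$. The second claim uses $L_T^*\le T$ and $\kappa\le\alpha$. $\square$

With a fixed $B$, no knowledge of the horizon is needed. The additive term is then a constant, and the ratio increases by only $(d-1)\kappa/B$.

## 6 Stationary Environments

The adversary of [4] draws the pairs $(v_t,\ell_t)$ i.i.d. We now show that the optimal ratio is determined by such environments, so that time can be removed from the problem.

An *instance* is a family $\lambda=(\lambda_v)_{v\in V}$ of vectors in $\mathbb R_+^d$. One should think of $\lambda_v(i)$ as the rate at which expert $i$ incurs loss at agent $v$. The *view* of $v$ is $\Lambda_v=\sum_{w\in\mathcal N_v}\lambda_w$. For a map $F:\mathbb R_+^d\setminus\{0\}\to\Delta_d$, let

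$$
\mathrm{cost}_F(\lambda)=\sum_{v:\,\lambda_v\ne0}\lambda_v\cdot F(\Lambda_v),\qquad
\mathrm{opt}(\lambda)=\min_i\sum_v\lambda_v(i),\qquad
\|\lambda\|=\sum_v\|\lambda_v\|.
$$

We call $F$ a *rule* if it is continuous and $F(sy)=F(y)$ for all $s>0$.

**Theorem 4.** *Let $c\ge1$. There is a $c$-competitive oblivious algorithm on $G$ if and only if, for every $\varepsilon>0$, some rule $F$ satisfies*

$$\mathrm{cost}_F(\lambda)\le c\,\mathrm{opt}(\lambda)+\varepsilon\|\lambda\|\qquad\text{for all instances }\lambda. \tag{3}$$

*Proof.* A rule is turned into an algorithm by applying it to windows of many different lengths; this direction is proved in Appendix A.

Conversely, let $A$ be $c$-competitive. Choose $a=a_T$ with $\sqrt T\le a=o(T)$ such that $L_T\le cL_T^*+a$ always holds, and take $T$ large enough that $a<T$. On a sequence of any length $n$, the map $A_T$ loses at most $cL_n^*+a+(n-T)_+$. Indeed, shorter sequences can be padded with zero losses, and each step after $T$ costs at most $1$.

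For $y\ne0$, let $f(y)$ be the expected output of $A_T$ on a sequence of $\mathrm{Poisson}(\|y\|)$ independent vectors, each equal to $e_i$ with probability $y(i)/\|y\|$. The function $f$ is continuous. With $R=\ln(T/a)$, define the rule

$$F_T(y)=\frac1R\int_a^Tf\Big(\frac{sy}{\|y\|}\Big)\frac{ds}s.$$

By homogeneity, it suffices to check (3) when $\|\lambda\|=1$. Generate steps $(v,e_i)$ by independent Poisson processes with rates $\lambda_v(i)$. The expected loss of the network up to time $\tau$ is $\int_0^\tau h(s)\,ds$, where $h(s)=\sum_{v:\lambda_v\neq0}\lambda_v\cdot f(s\Lambda_v)$. The expected loss of the best expert is at most $\tau\,\mathrm{opt}(\lambda)$. For $\tau\le T$, the number $n$ of steps satisfies $\mathbb E(n-T)_+\le\sqrt T$. Hence

$$H(\tau)=\int_0^\tau\big(h(s)-c\,\mathrm{opt}(\lambda)\big)\,ds$$

lies in $[-c\tau,2a]$ for $\tau\le T$. Integration by parts gives

$$
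\int_a^T\big(h(s)-c\,\mathrm{opt}(\lambda)\big)\frac{ds}s=\frac{H(T)}T-\frac{H(a)}a+\int_a^T\frac{H(s)}{s^2}\,ds\le c+2 .
$$

Fix $v$ with $\lambda_v\ne0$ and put $\theta=\|\Lambda_v\|\le1$. Since $[a,T]\subseteq[\theta a,\theta T]\cup[\theta T,T]$, a change of variables yields

$$
R\,\lambda_v\cdot F_T(\Lambda_v)\le\int_a^T\lambda_v\cdot f(s\Lambda_v)\frac{ds}s+\|\lambda_v\|\ln\frac1\theta .
$$

The last term is at most $\theta\ln(1/\theta)\le1$. Summing over $v$ gives

$$\mathrm{cost}_{F_T}(\lambda)\le c\,\mathrm{opt}(\lambda)+\frac{c+2+N}{R},$$

and $R\to\infty$ as $T\to\infty$. $\square$

For lower bounds it is convenient to give up continuity and remove $\varepsilon$.

**Lemma 2.** *If $A$ is $c$-competitive on $G$, there is a map $F$, commuting with permutations of the experts, such that $\mathrm{cost}_F(\lambda)\le c\,\mathrm{opt}(\lambda)$ for all $\lambda$. In particular,*

$$y\cdot F(y)\le c\min_iy(i)\qquad\text{for all }y\neq0. \tag{4}$$

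*If $A$ is also no-regret, then $F$ can be chosen so that $F(y)$ is supported on the smallest coordinates of $y$.*

*Proof.* By Tychonoff's theorem, the rules $F_T$ above have a cluster point in the topology of pointwise convergence. The cost of an instance depends continuously on finitely many values of the map, so the cluster point satisfies (3) with $\varepsilon=0$. This inequality is linear in $F$ and invariant under relabeling the experts, so we may average over all relabelings. An instance with a single nonzero vector gives (4).

If $A$ is no-regret, choose $a_T$ large enough to bound its single-agent regret too. The same construction then works for the one-vertex graph with $c=1$, and gives $y\cdot F(y)\le\min_iy(i)$. $\square$

## 7 Many Experts

In this section we obtain a logarithmic dependence on $d$ when $\beta$ is bounded. Let $p=1+\ln d$ and $\Gamma=ep$. For a strictly positive vector $y$, define the weights

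$$\Pi_i(y)=\frac{y(i)^{-p}}{Z(y)},\qquad Z(y)=\sum_{k=1}^dy(k)^{-p}.$$

The key fact is that, with these weights, a whole chain of agents pays at most $\Gamma$ times the smallest coordinate of its largest view.

**Lemma 3.** *Let $y_1\le\dots\le y_m$ be strictly positive vectors, and let $\lambda_1,\dots,\lambda_m\ge0$ satisfy $\sum_j\lambda_j\le y_1$. Then*

$$\sum_{j=1}^m\lambda_j\cdot\Pi(y_j)\le\Gamma\min_iy_m(i).$$

*Proof.* Let $Z_j=Z(y_j)$ and

$$W_j=\sum_{k\ge j}\sum_i\lambda_k(i)\,y_k(i)^{-p},\qquad W_{m+1}=0.$$

The sum to be bounded equals $\sum_j(W_j-W_{j+1})/Z_j$. By the hypotheses and Hölder's inequality,

$$
W_j\le\sum_iy_j(i)^{-p}\sum_{k\ge j}\lambda_k(i)\le\sum_iy_j(i)^{1-p}\le d^{1/p}Z_j^{1-1/p}\le eZ_j^{1-1/p}.
$$

Also $Z_j\ge Z_m$. Thus $1/Z_j\le\varphi(W_j)$, where $\varphi(x)=\min\{1/Z_m,\ (e/x)^{p/(p-1)}\}$. This function is nonincreasing, and its two branches meet at $x_0=eZ_m^{1-1/p}$. Hence

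$$
\sum_j\frac{W_j-W_{j+1}}{Z_j}\le\int_0^\infty\varphi(x)\,dx=\frac{x_0}{Z_m}+(p-1)\frac{x_0}{Z_m}=\Gamma Z_m^{-1/p}\le\Gamma\min_iy_m(i).\qquad\square
$$

**Theorem 5.** *Every network satisfies $\rho_d(G)\le e\beta(2+\ln\beta)(1+\ln d)$.*

*Proof.* Let $c=\Gamma\beta(2+\ln\beta)$. First consider an instance in which every $\lambda_v$ is either zero or strictly positive, and let $U=\{v:\lambda_v\ne0\}$. Let expert $u$ attain $\mathrm{opt}(\lambda)$. For $v\in U$, put $c_v=\lambda_v\cdot\Pi(\Lambda_v)$ and $m_v=\Lambda_v(u)>0$.

Along a chain $z_1\preceq\dots\preceq z_k$ of distinct agents of $U$, the views are nondecreasing and all agents belong to $\mathcal N_{z_1}$. Lemma 3 therefore gives

$$c_{z_1}+\dots+c_{z_k}\le\Gamma m_{z_k}. \tag{5}$$

Choose an antichain $D\subseteq U$ such that every $v\in U$ satisfies $v\preceq z$ for some $z\in D$. Call $v\in U$ *low* if $v\preceq z$ and $m_v\le m_z/\beta$ for some $z\in D$, and *high* otherwise.

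The agents that are low because of a given $z$ lie in $\mathcal N_z$, so they split into at most $\beta$ chains. By (5), their total cost is at most $\Gamma m_z$. Summing over $z\in D$ and using (2) for antichains,

$$\sum_{v\text{ low}}c_v\le\Gamma\beta\,\mathrm{opt}(\lambda).$$

Now take a chain $z_1\preceq\dots\preceq z_k$ of high agents, and $z\in D$ with $z_k\preceq z$. Then $m_{z_k}\le m_z<\beta m_{z_1}$. Summing by parts and applying (5) to each prefix,

$$
\sum_{j=1}^k\frac{c_{z_j}}{m_{z_j}}\le\Gamma\Big(1+\sum_{j<k}\Big(1-\frac{m_{z_j}}{m_{z_{j+1}}}\Big)\Big)\le\Gamma\Big(1+\ln\frac{m_{z_k}}{m_{z_1}}\Big)\le\Gamma(1+\ln\beta).
$$

The high agents in any neighborhood split into at most $\beta$ such chains. Since $m_v=\sum_{w\in\mathcal N_v}\lambda_w(u)$,

$$
\sum_{v\text{ high}}c_v=\sum_w\lambda_w(u)\sum_{v\in\mathcal N_w,\ v\text{ high}}\frac{c_v}{m_v}\le\Gamma\beta(1+\ln\beta)\,\mathrm{opt}(\lambda).
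$$

Adding the two bounds gives $\mathrm{cost}_\Pi(\lambda)\le c\,\mathrm{opt}(\lambda)$.

For a general instance, use the rule $F(y)=\Pi(y+\varepsilon\|y\|\mathbf 1)$ and set $\lambda'_v=\lambda_v+\varepsilon\|\lambda_v\|\mathbf 1$. The views of $\lambda'$ are $\Lambda_v+\varepsilon\|\Lambda_v\|\mathbf 1$, so

$$\mathrm{cost}_F(\lambda)\le\mathrm{cost}_\Pi(\lambda')\le c\,\mathrm{opt}(\lambda)+c\varepsilon\|\lambda\|.$$

Theorem 4 completes the proof. $\square$

Unlike Theorems 1–3, this result is only asymptotic: the additive term supplied by Appendix A is barely sublinear in $T$.

## 8 Lower Bounds

Our lower bounds use decoys. The best expert incurs loss only at one agent $w$. Each other expert is assigned a victim in $\mathcal N_w$, to whom it looks exactly as good as the best expert. Outside its victim's neighborhood the decoy has a huge loss, so every agent who sees beyond that neighborhood must discard it. Each victim is then left with few candidates, and one of them is its own decoy.

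For a graph $G$ with a distinguished vertex $w$, let $G^{(k)}$ consist of $k$ disjoint copies of $G$ with the copies of $w$ identified.

**Lemma 4.** *Let $a_1,\dots,a_{d-1}\in\mathcal N_w$, with repetitions allowed, and let $n_j=|\{i:a_j\preceq a_i\}|$. Then*

$$\rho_d(G)\ge\sum_{j=1}^{d-1}\frac1{1+n_j}.$$

*If no $a_j$ equals $w$, then $\rho_d(G^{(k)})$ is at least $k$ times this sum.*

*Proof.* Given a $c$-competitive algorithm, take $F$ from Lemma 2 and fix $M>c$. Set $\lambda_w(d)=1$. For each $j<d$, set $\lambda_{a_j}(j)=1$, and set $\lambda_v(j)=M$ for all $v\notin\mathcal N_{a_j}$. All other entries are zero, so $\mathrm{opt}(\lambda)=1$.

In the view of $a_j$, coordinate $d$ equals $1$. A coordinate $i<d$ equals $1$ if $a_j\preceq a_i$, and is at least $M$ otherwise. By (4), the large coordinates receive total weight at most $c/M$. By symmetry, the $1+n_j$ unit coordinates, which include $j$, share the remaining weight equally. Therefore

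$$c\ge\mathrm{cost}_F(\lambda)\ge\sum_{j<d}F_j(\Lambda_{a_j})\ge\Big(1-\frac cM\Big)\sum_{j<d}\frac1{1+n_j}.$$

Letting $M\to\infty$ proves the first claim.

If no $a_j$ equals $w$, then $\lambda_w=e_d$. On $G^{(k)}$, keep this vector at $w$ and give every copy of every other vertex its original vector. The optimum is still $1$, and each copy of $a_j$ has the same view as before. Each term of the sum now appears $k$ times. $\square$

**Theorem 6.** *For every network and every $d\ge2$:*

1. *$\rho_d\ge(\kappa+1)/2$;*
2. *$\rho_d\ge\min(\beta,d-1)/2$;*
3. *$\rho_d\ge m(1-1/b)$ for all integers $1\le m\le\nu$ and $b\ge2$ with $b^m\le d$.*

*In particular, (1) holds and $\lim_{d\to\infty}\rho_d(G)=\nu$.*

*Proof.* By monotonicity in $d$, we may use fewer than $d$ experts.

For the first claim, assume $\kappa\ge2$ and use two experts. Take an independent set $I\subseteq\mathcal N_w$ of size $\kappa$; necessarily $w\notin I$. Set $\lambda_w=e_2$, set $\lambda_v=e_1$ for $v\in I$, and let all other vectors be zero. The agents in $I$ have view $(1,1)$, and $w$ has view $(\kappa,1)$. Let $F$ be as in Lemma 2 and put $\phi=F_1(\kappa,1)$. This instance gives $c\ge\kappa/2+1-\phi$, while (4) gives $c\ge1+(\kappa-1)\phi$. The first bound suffices if $\phi\le1/2$, and the second suffices otherwise.

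For the second claim, apply Lemma 4 to an antichain of size $\min(\beta,d-1)$ inside a neighborhood. Every $n_j$ equals $1$.

For the third claim, take twin-free agents $z_1,\dots,z_m\in\mathcal N_w$, sorted by nonincreasing degree. Then $z_r\preceq z_s$ implies $s\le r$. List each $z_r$ exactly $(b-1)b^{r-1}$ times, which gives $b^m-1$ entries. An entry equal to $z_r$ has $1+n_j\le b^r$, so each $r$ contributes at least $1-1/b$ to the sum in Lemma 4.

Taking $b=2$ completes the lower bound in (1), and the upper bound follows from Theorems 1, 3, and 5. Taking $m=\nu$ and $b\to\infty$ gives the limit. $\square$

Thus, for nonnegative convex losses in unrestricted dimension, OMD has exactly the optimal ratio on every network. The theorem also reveals a gap. If $\kappa=1$, the network is a disjoint union of cliques and $\rho_d=\nu=1$. Every other network has $\rho_d\ge3/2$.

Next we show that, in the worst case, Theorem 3 is tight up to an additive $1$ and Theorem 5 is tight up to a factor $O(\log\beta)$.

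**Theorem 7.** *Let $k,d\ge2$. There is a network with $\kappa=k$ and $\rho_d\ge(d-1)k/2$. There is also a network with $\beta\le k+1$ and $\rho_d\ge k\lfloor\log_2d\rfloor/2$.*

*Proof.* Let $G$ be a clique on $\{w,a_1,\dots,a_{d-1}\}$ with a pendant vertex attached to each $a_j$. The $a_j$ form an antichain, so Lemma 4 gives $\rho_d(G^{(k)})\ge(d-1)k/2$. In $G^{(k)}$, the neighborhood of $w$ has independence number $k$, and every other neighborhood is covered by two cliques. Hence $\kappa=k$.

For the second claim, let $m=\lfloor\log_2d\rfloor$. Let $G$ consist of the cliques $\{w,z_1,\dots,z_m\}$ and $\{z_1',\dots,z_m'\}$, with $z_r$ adjacent to $z'_s$ when $s\ge r$. Use the list from the proof of Theorem 6 with $b=2$. Lemma 4 gives $\rho_d(G^{(k)})\ge km/2$. In each copy, the $z_r$ form a chain and so do the $z_s'$. Thus $\mathcal N_w$ is covered by $k+1$ chains, and every other neighborhood by three. $\square$

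No-regret algorithms cannot achieve the ratios of Theorems 3 and 5 in general. They must follow the leader of their view, so the adversary can make each decoy look slightly better than all other experts.

**Theorem 8.** *If a no-regret algorithm is $c$-competitive on $G$, then $c\ge\min(\nu,d-1)$. On the first network of Theorem 7, moreover, $c\ge1+(d-1)\kappa$, which matches Theorem 2.*

*Proof.* By Lemma 2, we may assume that $F(y)$ is supported on the smallest coordinates of $y$.

Let $m=\min(\nu,d-1)$, take $z_1,\dots,z_m\in\mathcal N_w$ as in the proof of Theorem 6, and fix $1>\theta_1>\dots>\theta_m>0$. For $j\le m$, set $\lambda_{z_j}(j)=\theta_j$, and set $\lambda_v(j)=1$ for all $v\notin\mathcal N_{z_j}$. For $j>m$, set $\lambda_w(j)=1$. All other entries are zero, so $\mathrm{opt}(\lambda)\le1$.

In the view of $z_j$, coordinate $j$ equals $\theta_j$. Any other coordinate $i$ is at least $1$, unless $i\le m$ and $z_j\preceq z_i$. In that case $i<j$, and the coordinate equals $\theta_i>\theta_j$. So $z_j$ follows expert $j$, and $c\ge\sum_j\theta_j$. Let all $\theta_j$ tend to $1$.

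On the first network of Theorem 7, fix $\theta\in(1/2,1)$. Assign $e_d$ to $w$, assign $\theta e_j$ to each copy of $a_j$, and assign $\sum_{i\ne j,d}e_i$ to its pendant vertex. Each copy of $a_j$ follows expert $j$. The view of $w$ is $(k\theta,\dots,k\theta,1)$, so $w$ follows expert $d$. The optimum is $1$, hence $c\ge1+(d-1)k\theta$. Let $\theta\to1$. $\square$

We can now state the classification.

**Corollary 1.** *Let $\mu=\max\{\kappa,\ \min(\beta,d-1),\ \min(\nu,\lfloor\log_2d\rfloor)\}$. For every network and every $d\ge2$,*

$$\mu/2\le\rho_d(G)\le7\mu^2(2+\ln\mu).$$

*For every nonempty class $\mathcal G$ of networks, $\sup_{G\in\mathcal G}\rho_d(G)$ grows with $d$ as in the table of Section 1.*

*Proof.* The lower bound is part of (1). If $\beta\ge d-1$, then $\rho_d\le1+(d-1)\kappa/2\le1+\mu^2/2$. If $\nu\le\lfloor\log_2d\rfloor$, then $\rho_d\le\nu\le\mu$. Otherwise $\beta\le\mu$ and $\ln d\le(\mu+1)\ln2$, and Theorem 5 gives the upper bound. In each row of the table, the bounded parameter supplies the upper bound through (1), and the unbounded parameter supplies the lower bound. $\square$

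The square cannot be avoided in terms of $\mu$: the first network of Theorem 7 with $k=d$ has $\mu=d$ and $\rho_d\ge d(d-1)/2$.

Finally, we verify the example of sensors on $[0,s]$. Each neighborhood is a union of two cliques, so $\kappa\le2$. For $s\le1$ the network is complete. For $1<s\le2$ every neighborhood is a prefix or a suffix of the ordered sensors, so $\beta\le2$, while fine grids make $\nu$ arbitrarily large. For $s>2$, the points of a fine grid inside $[1,\min(2,s-1)]$ contain arbitrarily large antichains.

## 9 Conclusions

Under adversarial activations, oblivious agents can keep their loss within a factor of the best expert's loss that depends only on local features of the network and on the number of experts. Induced stars govern this factor for two experts, and the number of distinct neighborhoods governs it in the limit of many experts. In between, antichains of neighborhoods separate logarithmic from linear growth. Reaching the logarithmic rate requires giving up sublinear single-agent regret.

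Two questions remain open. The first is whether the ratio of Theorem 5 can be achieved with an additive term of order $\mathrm{poly}(N,d)\sqrt T$. The second is which graph parameters govern general convex losses in a fixed dimension.

## A Stationary Environments: From Rules to Algorithms

Here we prove the remaining direction of Theorem 4. The idea, taken from [9], is that every bounded sequence looks stationary at most time scales.

Fix $\varepsilon>0$ and a rule $F$ satisfying (3), and define $F(0)$ to be uniform. Fix an integer $K>3Nd$ and let $S=K^{13}$. For $s=1,\dots,S$, *predictor $s$* outputs $F(y)$, where $y$ is the sum of the last $K^{4s-2}$ vectors received by the agent, or of all of them if there are fewer. The algorithm outputs the average of the $S$ predictors, so it is oblivious.

For the analysis, pad the sequence with zero losses to a length $T'<T+K^{4S}$ divisible by $K^{4S}$.

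**Most blocks are regular.** Let $X_t\in[0,1]^{V\times\{0,\dots,d\}}$ have row $v_t$ equal to $(1,\ell_t)$ and all other rows zero. For $s=0,\dots,S$, partition the steps into consecutive *$s$-blocks* of length $K^{4s}$. Let $X_t^{(s)}$ be the average of $X$ over the $s$-block containing $t$. The sequences $X^{(s)}$ are orthogonal projections of $X$ onto nested subspaces, so

$$\sum_{s=1}^S\sum_{t=1}^{T'}\big\|X_t^{(s-1)}-X_t^{(s)}\big\|_2^2\le\sum_{t=1}^{T'}\|X_t\|_2^2\le(d+1)T'.$$

For $s\geq1$, call an $s$-block $C$ *regular* if the average over each of its $(s-1)$-blocks is within $K^{-4}$ of the average over $C$ in every entry. An irregular block contributes at least $|C|K^{-12}$ to the left-hand side. The irregular blocks of all levels therefore have total length at most $K^{12}(d+1)T'$. Averaged over $s$, the loss of predictor $s$ on irregular $s$-blocks is at most $(d+1)T'/K$.

**The loss on a regular block.** Let $C$ be a regular $s$-block with average $\bar X$, and let $n=|C|/K^2$ be the window length of predictor $s$. Write row $v$ of $\bar X$ as $(q_v,\lambda_v)$. This defines an instance $\lambda$ with $\|\lambda\|\le d$.

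Every interval $J\subseteq C$ consists of whole $(s-1)$-blocks and at most two partial ones. Hence

$$\Big\|\sum_{t\in J}X_t-|J|\,\bar X\Big\|_\infty\le\frac{3|C|}{K^4}=\frac{3n}{K^2}. \tag{6}$$

The agents with $\|\lambda_v\|<1/K$ pay at most $N|C|/K$ in total on $C$. The first $2d|C|/K=2dKn$ steps of $C$ cost at most $2d|C|/K$.

Consider any later step of $C$ whose active agent $v$ has $\|\lambda_v\|\ge1/K$. Then $q_v\ge1/(dK)$. By (6), agent $v$ was active at least $2n-3n/K^2\ge n$ times during the first $2dKn$ steps of $C$. Its current window therefore consists exactly of the vectors it received during some interval $J\subseteq C$, and $|J|\ge n$. By (6) again, the sum $y$ of this window satisfies

$$\Big\|\frac y{|J|}-\Lambda_v\Big\|\le\frac{3Nd}{K^2}\le\frac{3Nd}K\|\Lambda_v\|.$$

Thus $y\ne0$, and the normalizations of $y$ and $\Lambda_v$ are within $6Nd/K$ of each other. The rule $F$ is scale invariant and uniformly continuous on $\Delta_d$. So $\|F(y)-F(\Lambda_v)\|\le\delta_K$, where $\delta_K$ does not depend on the environment and tends to $0$ as $K\to\infty$.

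The loss of predictor $s$ on $C$ is consequently at most

$$|C|\Big(\mathrm{cost}_F(\lambda)+\delta_K+\frac{N+2d}K\Big).$$

**Summing up.** By (3), $|C|\,\mathrm{cost}_F(\lambda)$ is at most $\varepsilon d|C|$ plus $c$ times the loss on $C$ of the overall best expert. Summing over the blocks and averaging over $s$ gives

$$L_T\le cL_T^*+\Big(\varepsilon d+\delta_K+\frac{N+3d+1}K\Big)\big(T+K^{4S}\big).$$

For each integer $j\ge1$, choose first $\varepsilon$ small and then $K$ large. This gives an algorithm with $L_T\le cL_T^*+T/j$ for all $T\ge T_j$, and we may take $T_1<T_2<\cdots$. Using the $j$-th algorithm for horizons $T_j\le T<T_{j+1}$ yields a $c$-competitive oblivious algorithm. $\square$
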